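\documentclass{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}[2]{\mathrm{KL}(#1\,\|\,#2)}
\newcommand{\tv}[1]{\|#1\|_{\mathrm{TV}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Fin}{\mathcal{F}_0}
\newcommand{\Fall}{\mathcal{F}_{\mathrm{all}}}

\title{When Are Fast-Mixing Pairwise CRFs Efficiently Learnable?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A conditional random field (CRF) whose Gibbs sampler mixes quickly is easy to use, but is it easy to learn? We study fully observed binary pairwise CRFs with $n$ outputs, well-specified data and polynomially bounded weights. If the couplings mix in polynomial time under every choice of unary potentials, we show how to train a strong Doeblin chain that matches the model in total variation, in polynomial time and with no further restriction on interaction strength or degree. If polynomial mixing is promised only on the inputs that occur, the same algorithm runs in polynomial time at width $O(\log n)$. This threshold is sharp if one-way functions secure against polynomial-size circuits exist: at any width $\omega(\log n)$, there are models on a known graph of degree six, mixing in $n^{1.01}$ steps, on which no polynomial-time learner predicts better than chance.
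\end{abstract}

\section{Introduction}
\label{sec:intro}

Learning a structured predictor is often said to be as easy as inference: given samples from the model, we can estimate the gradient of the likelihood and follow it. This argument has a gap. The learner needs samples from its \emph{current guess}, and the guesses on the way to a fast-mixing target may mix exponentially slowly. \citet{domke} avoids the problem by keeping every guess in a known convex set of fast-mixing parameters, which gives up the targets outside that set. \citet{steinhardt} add random restarts to the sampler. Their family approximately contains every fast-mixing model, but its likelihood is non-convex, and their learning algorithm has no polynomial-time guarantee. Neither work settles the question behind both: \emph{if the data come from a fast-mixing model, can we learn it efficiently?}

In this paper we answer the question for binary pairwise models. The answer depends on whether fast mixing is a property of the couplings alone.

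To be specific, suppose that an input $x$ determines couplings $J(x)$ and fields (unary potentials) $h(x)$, both linear in unknown weights, and that the output $y\in\{0,1\}^n$ has law
\begin{equation}
\label{eq:crf}
p(y\mid x)\propto\exp\left(\tfrac12y^\top J(x)y+h(x)^\top y\right).
\end{equation}
Let $\Fin(T)$ consist of the models whose Gibbs sampler mixes within $T$ steps on every input that occurs. Let $\Fall(T)\subseteq\Fin(T)$ consist of those for which this remains true when $h(x)$ is replaced by any other vector. The \emph{width} $W$ of a model is the largest value of $|h_i(x)|+\sum_j|J_{ij}(x)|$.

Our first result is that $\Fall(T)$ can be learned in time polynomial in $T$, the dimensions, the norm of the weights and the inverse error. The learner is not told why the target mixes. It takes pseudolikelihood steps with one correction: when its own sample $y'$ differs from the label $y$, it moves the couplings in the direction $-(y'-y)(y'-y)^\top$. Its output is a strong Doeblin chain, that is, a Gibbs sampler with random restarts.

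Our second result is that $\Fin(T)$ behaves differently. The same algorithm learns it with an extra factor $e^{O(W)}$, and if one-way functions exist, then for $W\ge50\log n$ every polynomial-time learner needs $e^{\Omega(W)}$ examples to beat random guessing. The hard models have no hidden variables and mix in time $n^{1+\gamma}$, for any fixed $\gamma>0$. Their couplings are known to the learner, who is missing only the biases. With exact inference, polynomially many examples would suffice, so the obstacle is computational. For polynomial $T$ and polynomially bounded weights, the picture is as follows.
\begin{center}
\begin{tabular}{l|c|c}
 & $W=O(\log n)$ & $W=\omega(\log n)$\\ \hline
mixes under all fields & polynomial time & polynomial time\\
mixes on the inputs that occur & polynomial time & hard, given one-way functions
\end{tabular}
\end{center}
The left column is close to known results on pseudolikelihood. The right column is new.

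The paper makes the following contributions. We distinguish the two families (Section~\ref{sec:defs}). We show that mixing under all fields forces a weak form of concavity, which turns the errors of a restarted sampler into linear constraints on the true weights (Section~\ref{sec:theory}). We use this to obtain the learning algorithm (Section~\ref{sec:learning}). Finally, we prove the lower bound, together with a variant that has mixing time $O(n\log n)$ under a stronger cryptographic assumption (Section~\ref{sec:hard}).

\section{Two Families of Fast-Mixing Models}
\label{sec:defs}

We are given features $\phi_i(x)$ and $\phi_{ij}(x)=\phi_{ji}(x)$ in $\mathbb{R}^d$, of Euclidean norm at most $1$, with $\phi_{ii}=0$. A weight vector $\theta$ defines a model $p_\theta$ through \eqref{eq:crf}, with $h_{\theta,i}(x)=\theta^\top\phi_i(x)$ and $J_{\theta,ij}(x)=\theta^\top\phi_{ij}(x)$. Examples are i.i.d., with $x$ drawn from an arbitrary distribution and $y\sim p_{\theta^*}(\cdot\mid x)$. We know a bound $B\ge1$ on $\|\theta^*\|_2$. Logarithms are natural.

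For a fixed $x$, the \emph{local field} at spin $i$ is $a_i(y)=h_i+(Jy)_i$. The Gibbs sampler $A_\theta$ picks $i$ uniformly and sets $y_i=1$ with probability $\sigma(a_i(y))$, where $\sigma(a)=1/(1+e^{-a})$. It \emph{mixes in time $T$} if after $T$ steps, from any start, it is within $\frac14$ of its stationary distribution in total variation. Couplings $J$ are \emph{$T$-robust} if the sampler for $(J,h)$ mixes in time $T$ for every $h\in\mathbb{R}^n$. Thus $\Fall(T)$ requires $J_{\theta^*}(x)$ to be $T$-robust for every $x$ in the support of the input distribution.

Dobrushin-type bounds on the couplings give robustness, as does the spectral condition of \citet{anari}, which allows dense spin glasses of polynomial width. The robust couplings are far from convex, however. A matching with any constant coupling strength is robust, while an average of four matchings can be an arbitrary cubic graph at low temperature, where sampling is NP-hard \citep{sly}.

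Our hypotheses are the strong Doeblin chains of \citet{steinhardt}:
\[
\tilde A_\theta(y'\mid y,x)=(1-\epsilon)A_\theta(y'\mid y,x)+\epsilon\,u(y'\mid x).
\]
Any fixed, efficiently samplable restart distribution $u$ will do, for instance the uniform one. We write $\tilde\pi_\theta$ for the stationary distribution. For every $\theta$, it can be sampled exactly by starting from $u$ and taking $j\ge0$ Gibbs steps with probability $\epsilon(1-\epsilon)^j$.

\paragraph{Simple example.}
Take $n=2$, $x\in\{0,1\}$ and a large $\lambda$. Let the true model have $J=0$ and $h_1=h_2=\lambda(2x-1)$, so that almost always $y=(x,x)$. Now consider a rival with $\hat J_{12}=2\lambda$ and $\hat h_1=\hat h_2=-\lambda$. At $y=(x,x)$ the two models have the same local fields, so pseudolikelihood needs about $e^{\lambda}$ examples to separate them. Yet the rival ignores $x$. Its sampler gets stuck at $(0,0)$ or $(1,1)$, and in the wrong state we have $y'-y=\pm(1,1)$. Decreasing $(y'-y)^\top\hat J(y'-y)$ then weakens the spurious coupling. We will see that in $\Fall$ this repair always points toward the truth.

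\section{Theoretical Properties}
\label{sec:theory}

Throughout this section $x$ is fixed. We give the main ideas here and defer the proofs to Appendix~\ref{app:learn}.

The first lemma says that under robust couplings, the free energy of a set of spins cannot be very convex, even after the other spins are summed out. For $F\subseteq[n]$, an \emph{$F$-model} is a distribution on $\{0,1\}^F$ with couplings $J_{FF}$ and arbitrary fields.

\begin{lemma}
\label{lem:concave}
Let $J$ be $T$-robust and put $\Lambda=9\log(2T)$. Let $F,S\subseteq[n]$ be disjoint, let $\nu$ be an $F$-model with mean $\mu$, and let $v\in\{-1,0,1\}^S$. Then
\[
\log\E_{z\sim\nu}\exp\ip{J_{FS}v}{z-\mu}+\tfrac12v^\top J_{SS}v\le\Lambda\|v\|_1 .
\]
\end{lemma}
If the inequality failed, we could choose fields that trap the sampler on one face of the cube while another face carries more mass.

The hypothesis need not be robust, and its Gibbs sampler may be very slow. Restarts nevertheless leave it in equilibrium at each single spin, by the entropy argument of \citet{liu}. Let $\hat A_i$ resample spin $i$ under the weights $\theta$.

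\begin{lemma}
\label{lem:local}
If $\|\theta\|_2\le B$ and $\epsilon\le\frac12$, then $\tv{\hat A_i\tilde\pi_\theta-\tilde\pi_\theta}\le\sqrt{2\epsilon n^3B}$ for every $i$.
\end{lemma}

We now combine the two. Fix $\delta\in(0,1)$ and suppose that one of the following holds, with the corresponding value of $R$.
\begin{itemize}
\item[(A)] The true model is in $\Fall(T)$, and $R=100nBT/\delta$.
\item[(B)] The true model is in $\Fin(T)$ and has width at most $W$, and $R=100nBTe^W/\delta$.
\end{itemize}
Write $p,J,a_i$ for the true distribution, couplings and local fields. Write $\hat J,\hat a_i$ for the couplings and local fields of $\theta$.

\begin{proposition}
\label{prop:key}
Assume (A) or (B). Let $\|\theta\|_2\le B$, $\epsilon=R^{-17}$ and $q=\tilde\pi_\theta$. Suppose that $\E_p|\sigma(\hat a_i)-\sigma(a_i)|\le R^{-150}$ for every $i$. Then, for independent $y\sim p$ and $y'\sim q$,
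\[
\tv{p-q}\le\E\left[(y'-y)^\top(\hat J-J)(y'-y)\right]+2/R .
\]
\end{proposition}
The proof separates the spins that are almost constant under $p$ from those that fluctuate. Accurate conditionals determine the model on the fluctuating spins, so $q$ can go wrong only by giving the other spins wrong values. By Lemma~\ref{lem:local}, these values must be supported by the local fields of $\theta$. That takes more convexity than Lemma~\ref{lem:concave} allows the true model, and the right side measures the difference.

\section{Learning under Robust Mixing}
\label{sec:learning}

For a given $y'$, the quadratic form in Proposition~\ref{prop:key} is linear in the weights. We can therefore pass it to an online convex optimizer together with the pseudolikelihood \citep{besag}. This gives Algorithm~\ref{alg}, which needs no likelihood evaluation, importance weighting or convergence diagnostic.

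\begin{algorithm}[h]
\caption{Pseudolikelihood with a rank-one correction.}
\label{alg}
\begin{algorithmic}
\STATE Set $\epsilon=R^{-17}$, $\alpha=R^{-302}$, $m=\lceil R^{610}\rceil$, $\eta=B/(2n^2\sqrt m)$ and $\theta_1=0$.
\FOR{$t=1$ {\bfseries to} $m$}
\STATE Receive an example $(x,y)$. Sample $y'\sim\tilde\pi_{\theta_t}(\cdot\mid x)$ and put $w=y'-y$.
\STATE Define $\ell_t(\theta)=-\sum_i\log p_\theta(y_i\mid y_{-i},x)+\alpha\,w^\top J_\theta(x)w$, with $w$ held fixed.
\STATE Let $\theta_{t+1}$ be the projection of $\theta_t-\eta\nabla\ell_t(\theta_t)$ onto $\{\|\theta\|_2\le B\}$.
\ENDFOR
\STATE Output $\hat\theta=\theta_t$ for a uniformly random $t\le m$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:learn}
Under (A) or (B), the output of Algorithm~\ref{alg} satisfies
\[
\E\,\tv{p_{\theta^*}(\cdot\mid x)-\tilde\pi_{\hat\theta}(\cdot\mid x)}\le\delta,
\]
where the expectation is over training and a fresh $x$. Training, and sampling from $\tilde\pi_{\hat\theta}$, take $\poly(d,R)$ expected arithmetic operations, feature evaluations and draws from $u$.
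\end{theorem}
In each round, either the conditionals are inaccurate and the first term of $\ell_t$ incurs regret, or they are accurate and the second term incurs regret proportional to the error of the sampler. Since the total regret is $O(\sqrt m)$, the average error is small. We have not tried to optimize the exponents.

\section{Hardness without Robust Mixing}
\label{sec:hard}

We next show that the exponential dependence on $W$ in case (B) is necessary. A \emph{learner} is now any randomized polynomial-time algorithm, possibly non-uniform, that maps training examples and a fresh input to a prediction $\hat y$. Its \emph{accuracy} is the expected fraction of coordinates with $\hat y_i=y_i$. Cryptographic security is against polynomial-size circuits.

In both theorems below, each member of the family is a model together with an input distribution. Inputs are binary strings of length at most $n$, the couplings do not depend on $x$, and $h(x)=Ux+b$. All members share $J$ and $U$. Such models fit Section~\ref{sec:defs} with $d,B=\poly(n)$.

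\begin{theorem}
\label{thm:hard}
Assume that one-way functions exist. Fix $\gamma>0$ and any $W=W(n)\ge50\log n$. For all large $n$ there is a family of models in $\Fin(n^{1+\gamma})$, of degree at most $6$ and width at most $W$, with the following properties. The most likely output of each model has accuracy $1-o(1)$. Every learner that uses at most $e^{W/25}$ examples has accuracy at most $\frac12+o(1)$ on some member.
\end{theorem}
When $W=\omega(\log n)$, this covers every learner. A strong Doeblin chain with $\epsilon=n^{-1-2\gamma}$ and the true weights is within $o(1)$ of the target, so the family of \citet{steinhardt} does contain a good model. No efficient training procedure finds it.

With larger width, hardness persists even when greedy search solves the true model from every start.

\begin{theorem}
\label{thm:optimal}
Assume that pseudorandom functions computable in logarithmic depth exist, and fix $\gamma>0$. For all large $n$ there is a family of models in $\Fin(O(n\log n))$, of width at most $n^\gamma$, with the following properties. On each input that occurs, the model has a single local maximum, which has probability $1-n^{-\omega(1)}$. Every learner has accuracy at most $\frac12+o(1)$ on some member.
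\end{theorem}
The assumption follows, for example, from the hardness of factoring \citep{naor}. Both theorems are proved in Appendix~\ref{app:hard}.

\subsection{Puzzles with a private solver}

The starting point is a problem whose answer anyone can check, but only the holder of a key can find.

\begin{lemma}
\label{lem:puzzle}
Assume that one-way functions exist. For each $\kappa$ there are a predicate $V(x,r)$ and a circuit $C(K,x)$, both of size $\poly(\kappa)$, and distributions $\mathcal D_K$ indexed by keys $K\in\{0,1\}^\kappa$, such that:
\begin{itemize}
\item[(a)] $V$ is a conjunction of constraints on at most three bits each. For $x$ in the support of $\mathcal D_K$, its only solution is $r=C(K,x)$.
\item[(b)] For uniform $K$, no polynomial-size circuit, given polynomially many solved instances from $\mathcal D_K$, predicts the first bit $r_1$ of the solution of a fresh instance with non-negligible advantage.
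\end{itemize}
Under the assumption of Theorem~\ref{thm:optimal}, $C$ can have depth $O(\log\kappa)$.
\end{lemma}
The instance consists of a hard puzzle with a unique solution, together with an encryption of that solution.

\subsection{A solver that erases itself}
\label{sec:gadget}

A sampler that evaluates $C$ will find $r$ quickly. But all spins are observed, so the evaluation would reveal $K$. We will use the public check $V$ to switch the solver off as soon as the answer is right. The difficulty is to do this with bounded degree and nearly logarithmic width, without creating traps. We define an integer-valued quadratic energy $E$; the model is proportional to $e^{-\beta E}$. Let $k$ be the length of $r$, and let $g\ge4$ be an integer.

\paragraph{Wires.}
For each $i\le k$ there is a path of spins, called wire $i$, with sites $0,1,\dots,kg$. Wire $1$ is extended further, until it contains a $1-1/\kappa$ fraction of all the spins. Each adjacent pair of unequal spins costs energy $1$. \emph{Column} $j$ is the string of the $k$ spins at site $j$.

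\paragraph{Probes.}
A probe evaluates a circuit one gate at a time. Gate $t\le L$ is the AND of two literals $\ell_{t},\ell'_{t}$, and gate $L$ is the output. A literal is a constant or a possibly negated earlier gate, wire spin, input bit or key bit. By inserting copying gates, we ensure that every gate and every wire spin is read at most twice.

Gate $t$ has a \emph{cell} of three spins $(c_t,e_t,o_t)$, of which $c_t$ is a clock and $o_t$ is the value read by later gates. The cell is \emph{blank} if all three are $0$. The polynomial
\[
Q(o,a,a')=aa'-2o(a+a')+3o
\]
of \citet{rosenberg} is $0$ if $o=aa'$ and lies in $\{1,2,3\}$ otherwise. With $c_0=1$, the penalty of cell $t$ is
\[
P_t=g\,\underbrace{\big[c_t(1-c_{t-1})+e_t(1-c_t)+o_t(1-e_t)\big]}_{\text{order terms}}
+4\,\underbrace{\big[Q(e_t,c_t,\ell_{t})+Q(o_t,e_t,\ell'_{t})\big]}_{\text{gate terms}} .
\]
The energy of the probe is $\sum_tP_t+c_1-3o_L$. A blank cell has no penalty, whatever its literals are.

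A probe is \emph{clean} if all its penalties vanish. It has then correctly evaluated an initial segment of its circuit, and its other cells are blank. It is \emph{idle} if all its cells are blank, and \emph{accepting} if it is clean and $o_L=1$. Its energy is $0$ if it is idle, $-2$ if it is accepting, and at least $1$ otherwise.

\paragraph{Assembly.}
For each $i\le k$ we use one private probe and $g$ public probes.
\begin{itemize}
\item Public probe $(i,j)$, for $j\le g$, tests whether column $(i-1)g+j$ satisfies $V(x,\cdot)$.
\item Private probe $i$ tests whether site $0$ of wire $i$ equals $C(K,x)_i$. It begins with $g$ dummy gates that read only constants. Its later cells are called \emph{secret}.
\item An \emph{inhibition term} adds the product of the spin $o_L$ of public probe $(i,j)$ and the clock $c_j$ of private probe $i$.
\end{itemize}
Let $y^*$ be the state in which each wire $i$ is constantly $r_i$, the public probes accept and the private probes are idle. This state can be computed from $(x,r)$ without the key.

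\begin{proposition}
\label{prop:gadget}
Let $x$ be in the support of $\mathcal D_K$, let $N$ be the number of spins, and suppose $e^\beta\ge64N^4$. Then $y^*$ has probability at least $1-e^{-\beta/2}$, and the Gibbs sampler has inverse spectral gap at most $24N^4e^{7\beta}$. The probability that some secret cell is not blank is at most $e^{-\beta(g-3)/2}$.
\end{proposition}
The point is that the gap does not depend on $g$ except through $N$. From any other state, the energy can be lowered by crossing a barrier of height at most $7$. At equilibrium, in contrast, a private probe must climb past all $g$ inhibition terms before it touches the key.

\section{Discussion}
\label{sec:discussion}

For well-specified binary pairwise CRFs, fast mixing under all fields is enough for efficient learning. Fast mixing on the observed inputs is not, unless the width is logarithmic or one-way functions fail to exist. The difference lies in the states that the data never visit. Robustness constrains the model in those states, whereas without it they can contain an entire hidden algorithm.

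Several questions remain. The exponents in Theorem~\ref{thm:learn} are far too large for practice, and we have not treated misspecified data, larger alphabets or higher-order factors. We do not know whether it is enough for the model to mix after conditioning on arbitrary subsets of spins. Our hard instances are artificial, and Lemma~\ref{lem:puzzle} gives efficiently samplable inputs only under an additional assumption, such as injectivity of the one-way function.

\paragraph{Related work.}
The question and the hypothesis class come from \citet{steinhardt}. The closest positive result is that of \citet{domke}, which allows misspecified data but needs projections onto a known convex set of fast-mixing parameters. \citet{kulesza} showed that the perceptron with loopy belief propagation can fail even when good weights exist. \citet{sontag} showed that finding separating weights is NP-hard in general, and that local constraints suffice under conditions on the input distribution. Our lower bounds apply to every hypothesis class, and to targets for which inference is easy.

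Without inputs, Ising models can be learned by node-wise regression at cost $e^{O(W)}$ \citep{klivans,wu}, and case (B) of Theorem~\ref{thm:learn} is essentially this argument. Exponential dependence on $W$ is statistically necessary for recovering the graph \citep{santhanam}, but not for prediction. \citet{koehler} avoid it for a class of models by starting the learned chain at a training sample. A CRF has no such sample for a new input. \citet{risteski} give Ising models whose parameters can be learned but for which learning to sample is hard. In ours, sampling is easy once the parameters are known. Other cryptographic lower bounds rely on unobserved variables \citep{bogdanov,moitra}.

Several of our tools are borrowed. Deriving hardness of learning from a trapdoor goes back to \citet{kearns}. Our probes resemble the Brownian computers of \citet{bennett}. We also use canonical paths \citep{sinclair}, isolation by hashing \citep{valiant}, and the conflict graph of \citet{feige}.

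\begin{thebibliography}{99}
\small
\bibitem[Anari et~al.(2022)]{anari} N.~Anari, V.~Jain, F.~Koehler, H.~T. Pham, and T.-D. Vuong. Entropic independence: optimal mixing of down-up random walks. \emph{STOC}, 2022.
\bibitem[Bennett(1982)]{bennett} C.~H. Bennett. The thermodynamics of computation: a review. \emph{Int. J. Theor. Phys.}, 1982.
\bibitem[Besag(1975)]{besag} J.~Besag. Statistical analysis of non-lattice data. \emph{The Statistician}, 1975.
\bibitem[Bogdanov et~al.(2008)]{bogdanov} A.~Bogdanov, E.~Mossel, and S.~Vadhan. The complexity of distinguishing Markov random fields. \emph{RANDOM}, 2008.
\bibitem[Domke(2015)]{domke} J.~Domke. Maximum likelihood learning with arbitrary treewidth via fast-mixing parameter sets. \emph{NIPS}, 2015.
\bibitem[Feige et~al.(1996)]{feige} U.~Feige, S.~Goldwasser, L.~Lov\'asz, S.~Safra, and M.~Szegedy. Interactive proofs and the hardness of approximating cliques. \emph{JACM}, 1996.
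\bibitem[Goldreich et~al.(1986)]{ggm} O.~Goldreich, S.~Goldwasser, and S.~Micali. How to construct random functions. \emph{JACM}, 1986.
\bibitem[Goldreich and Levin(1989)]{gl} O.~Goldreich and L.~Levin. A hard-core predicate for all one-way functions. \emph{STOC}, 1989.
\bibitem[H\aa stad et~al.(1999)]{hill} J.~H\aa stad, R.~Impagliazzo, L.~Levin, and M.~Luby. A pseudorandom generator from any one-way function. \emph{SIAM J. Comput.}, 1999.
\bibitem[Kearns and Valiant(1994)]{kearns} M.~Kearns and L.~Valiant. Cryptographic limitations on learning Boolean formulae and finite automata. \emph{JACM}, 1994.
\bibitem[Klivans and Meka(2017)]{klivans} A.~Klivans and R.~Meka. Learning graphical models using multiplicative weights. \emph{FOCS}, 2017.
\bibitem[Koehler et~al.(2024)]{koehler} F.~Koehler, H.~Lee, and T.-D. Vuong. Efficiently learning and sampling multimodal distributions with data-based initialization. arXiv:2411.09117, 2024.
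\bibitem[Kulesza and Pereira(2007)]{kulesza} A.~Kulesza and F.~Pereira. Structured learning with approximate inference. \emph{NIPS}, 2007.
\bibitem[Levin and Peres(2017)]{levin} D.~Levin and Y.~Peres. \emph{Markov Chains and Mixing Times}. AMS, second edition, 2017.
\bibitem[Liu et~al.(2024)]{liu} K.~Liu, S.~Mohanty, P.~Raghavendra, A.~Rajaraman, and D.~X. Wu. Locally stationary distributions: a framework for analyzing slow-mixing Markov chains. \emph{FOCS}, 2024.
\bibitem[Moitra et~al.(2021)]{moitra} A.~Moitra, E.~Mossel, and C.~Sandon. Learning to sample from censored Markov random fields. \emph{COLT}, 2021.
\bibitem[Naor and Reingold(2004)]{naor} M.~Naor and O.~Reingold. Number-theoretic constructions of efficient pseudo-random functions. \emph{JACM}, 2004.
\bibitem[Risteski and Vuong(2026)]{risteski} A.~Risteski and T.-D. Vuong. A computational phase transition for learning-to-sample from Ising models. arXiv:2605.24752, 2026.
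\bibitem[Rosenberg(1975)]{rosenberg} I.~G. Rosenberg. Reduction of bivalent maximization to the quadratic case. \emph{Cahiers du Centre d'\'Etudes de Recherche Op\'erationnelle}, 1975.
\bibitem[Santhanam and Wainwright(2012)]{santhanam} N.~Santhanam and M.~Wainwright. Information-theoretic limits of selecting binary graphical models in high dimensions. \emph{IEEE Trans. Inf. Theory}, 2012.
\bibitem[Sinclair(1992)]{sinclair} A.~Sinclair. Improved bounds for mixing rates of Markov chains and multicommodity flow. \emph{Combin. Probab. Comput.}, 1992.
\bibitem[Sly and Sun(2012)]{sly} A.~Sly and N.~Sun. The computational hardness of counting in two-spin models on $d$-regular graphs. \emph{FOCS}, 2012.
\bibitem[Sontag et~al.(2010)]{sontag} D.~Sontag, O.~Meshi, T.~Jaakkola, and A.~Globerson. More data means less inference: a pseudo-max approach to structured learning. \emph{NIPS}, 2010.
\bibitem[Steinhardt and Liang(2015)]{steinhardt} J.~Steinhardt and P.~Liang. Learning fast-mixing models for structured prediction. \emph{ICML}, 2015.
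\bibitem[Valiant and Vazirani(1986)]{valiant} L.~Valiant and V.~Vazirani. NP is as easy as detecting unique solutions. \emph{Theor. Comput. Sci.}, 1986.
\bibitem[Wu et~al.(2019)]{wu} S.~Wu, S.~Sanghavi, and A.~Dimakis. Sparse logistic regression learns all discrete pairwise graphical models. \emph{NeurIPS}, 2019.
\bibitem[Zinkevich(2003)]{zinkevich} M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. \emph{ICML}, 2003.
\end{thebibliography}

\appendix

\section{Proofs for the Learning Algorithm}
\label{app:learn}

We use three standard facts \citep[Chapters 4, 7 and 12]{levin}. If a chain mixes in time $T$, its distance from stationarity after $jT$ steps is at most $2^{-j}$. For such a chain, the stationary flow out of a set of mass $s\le\frac12$ is at least $s/(4T)$. A Gibbs sampler with inverse spectral gap $\tau$ is within $\zeta$ of its stationary distribution $\pi$ after $\tau\log(1/(\zeta\min\pi))$ steps.

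Robustness is preserved by two operations. First, replacing $y_i$ by $1-y_i$ negates row and column $i$ of $J$ and otherwise changes only the fields. Second, fix an $F$-model, and consider the chain that picks $i\in[n]$ uniformly, resamples it if $i\in F$, and otherwise does nothing. This chain mixes in time $T$, as we see by sending the fields outside $F$ to $-\infty$.

\begin{proof}[Proof of Lemma~\ref{lem:concave}]
By these two operations, we may discard the spins outside $F\cup\mathrm{supp}(v)$ and assume that $v$ is the all-ones vector on $S$.

First let $S=\{i\}$, and put $\psi(t)=\log\E_\nu e^{t\ip{J_{Fi}}{z}}$. For $t\in\mathbb R$, choose the fields on $F$ so that the law of $y_F$ given $y_i=0$ is proportional to $\nu(z)e^{t\ip{J_{Fi}}{z}}$. The law given $y_i=1$ is the same with $t+1$ in place of $t$. Choose $h_i$ so that both values of $y_i$ have mass $\frac12$, and call the resulting model $\pi$. The flow between the two faces is
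\[
\frac1n\sum_z\frac{\pi(0,z)\pi(1,z)}{\pi(0,z)+\pi(1,z)}
\le\frac12\sum_z\sqrt{\pi(0,z)\pi(1,z)}
=\frac14\exp\left(\psi(t+\tfrac12)-\tfrac12\psi(t)-\tfrac12\psi(t+1)\right).
\]
It is also at least $1/(8T)$. Hence $\Delta(t)=\psi(t+\frac12)-\psi(t)$ satisfies $\Delta(t+\frac12)-\Delta(t)\le2\log(2T)$ for all $t$. Convexity gives $\psi'(0)\ge2\Delta(-\frac12)$, so
\begin{equation}
\label{eq:single}
\log\E_\nu e^{\ip{J_{Fi}}{z-\mu}}=\Delta(0)+\Delta(\tfrac12)-\psi'(0)\le6\log(2T).
\end{equation}

For general $S$, choose the fields on $F$ so that the law of $y_F$ given $y_S=0$ is $\nu$. For $i\in S$, put $h_i=-\ip{J_{Fi}}{\mu}-\Lambda$. By \eqref{eq:single}, the face where spin $i$ is the only one of $S$ equal to $1$ has mass at most $(2T)^{-3}\pi(y_S=0)$. By reversibility, the flow out of $\{y_S=0\}$ is then at most $\pi(y_S=0)/(8T)$. This forces $\pi(y_S=0)>\frac12$. Therefore
\[
0\ge\log\frac{\pi(y_S=v)}{\pi(y_S=0)}=-\Lambda|S|+\tfrac12v^\top J_{SS}v+\log\E_\nu e^{\ip{J_{FS}v}{z-\mu}}.\qedhere
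\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Write $q=\tilde\pi_\theta$ and $\hat p=p_\theta$. The chain rule gives $\KL{\hat A_iq}{\hat p}=\KL{q}{\hat p}-\KL{q}{\hat A_iq}$. Applying convexity of KL to $q=\epsilon u+\frac{1-\epsilon}{n}\sum_i\hat A_iq$ yields
\[
\frac{1-\epsilon}{n}\sum_i\KL{q}{\hat A_iq}\le\epsilon\,\KL{u}{\hat p}\le\epsilon\log\frac1{\min\hat p}\le2\epsilon n^2B .
\]
The last step holds because a flip changes $\log\hat p$ by at most $nB$. Pinsker's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
All local fields are at most $nB\le R/100$ in absolute value, and $\Lambda\le9\log R$. Call spin $i$ \emph{frozen} if one of its values has $p$-probability at most $R^{-25}$, and \emph{free} otherwise. Let $S$ and $F$ be the sets of frozen and free spins. In case (B), $S$ is empty.

By complementing spins, we may assume that the rare value of every frozen spin is $1$. This preserves the quadratic form in the statement, and the absolute values of the couplings and local fields. Let $\bar p$ be $p$ conditioned on $y_S=0$, and let $\nu_0$ be its marginal on $F$. Then $\tv{p-\bar p}\le R^{-24}$ and $\bar p\le2p$.

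\emph{Step 1: free spins have moderate local fields.} We claim that
\begin{equation}
\label{eq:moment}
\E_pe^{|a_i|}\le R^{44}\qquad(i\in F).
\end{equation}
In case (B) this is immediate. In case (A), let $\nu$ be the law of $y_{-i}$ given $y_i=0$, and let $\bar a=\E_\nu a_i$. Lemma~\ref{lem:concave} with $v=\pm1$ gives $\E_\nu e^{\pm(a_i-\bar a)}\le R^9$. Also $\E_\nu e^{a_i}=p(y_i=1)/p(y_i=0)$ lies in $[R^{-25},R^{25}]$. Hence $e^{\bar a}\ge R^{-34}$ and $\E_\nu e^{-a_i}\le R^{43}$. Conditioning on $y_i=1$ is symmetric, and \eqref{eq:moment} follows.

\emph{Step 2: the free part is learned uniformly.} For $i\in F$, let $D_i=\hat a_i-a_i$. Since $\sigma'(a)\ge e^{-|a|}/4$,
\[
|\sigma(\hat a_i)-\sigma(a_i)|\ge\tfrac18e^{-|a_i|}\min(1,|D_i|).
\]
We also have $|D_i|\le2nB\sqrt{\min(1,|D_i|)}$. By Cauchy--Schwarz and \eqref{eq:moment},
\[
\E_p|D_i|\le2nB\sqrt{8R^{44}R^{-150}}\le R^{-52}.
\]
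Now let $j\in F$ and condition on $y_{-j}$. The two possible values of $D_i$ differ by $|\hat J_{ij}-J_{ij}|$, and each has probability at least $e^{-|a_j|}/2$. Jensen's inequality gives $\E_pe^{-|a_j|}\ge R^{-44}$, so
\begin{equation}
\label{eq:ff}
|\hat J_{ij}-J_{ij}|\le2R^{-8}\qquad(i,j\in F).
\end{equation}
Some state with $y_S=0$ has $|D_i|\le2R^{-52}$. By \eqref{eq:ff}, \emph{every} state with $y_S=0$ has $|D_i|\le R^{-7}$.

\emph{Step 3: the form of $q$.} For $v\in\{0,1\}^S$, define the $F$-model
\[
\nu_v(z)\propto\nu_0(z)\exp\ip{\hat J_{FS}v}{z},
\]
and let $\bar q(v,z)=q(y_S=v)\,\nu_v(z)$. Let $G$ be the chain that picks $i\in[n]$ uniformly and, if $i\in F$, resamples it under $\nu_{y_S}$. By Step 2, its local fields are within $R^{-7}$ of $\hat a_i$ at every state. Lemma~\ref{lem:local} gives $\tv{\hat A_iq-q}\le R^{-7}$, and thus $\tv{Gq-q}\le2R^{-7}$.

On each face $\{y_S=v\}$, the chain $G$ mixes in time $T$. (In case (B), it is the true Gibbs sampler.) Taking $t=T\lceil5\log_2R\rceil\le R^2/2$, we get
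\begin{equation}
\label{eq:qbar}
\tv{q-\bar q}\le\tv{q-G^tq}+\tv{G^tq-\bar q}\le2R^{-5}.
\end{equation}
Since $\tv{\bar p-\bar q}=q(y_S\ne0)$, it follows that
\begin{equation}
\label{eq:tv}
\tv{p-q}\le q(y_S\ne0)+3R^{-5}.
\end{equation}

\emph{Step 4: the true model has little convexity.} Let $\Delta_v$ be the mean of $\nu_v$ minus the mean of $\nu_0$. We claim that
\begin{equation}
\label{eq:mono}
2\ip{J_{FS}v}{\Delta_v}+v^\top J_{SS}v\le\ip{\hat J_{FS}v}{\Delta_v}+18\|v\|_1\log R .
\end{equation}
This is trivial if $S$ is empty, so assume (A). Recall that $\log\E_\nu e^f\ge\E_{\nu'}f-\KL{\nu'}{\nu}$. Apply Lemma~\ref{lem:concave} to $(\nu_0,v)$, using $\nu'=\nu_v$, and then to $(\nu_v,-v)$, using $\nu'=\nu_0$. We obtain
\begin{align*}
\ip{J_{FS}v}{\Delta_v}+\tfrac12v^\top J_{SS}v&\le\KL{\nu_v}{\nu_0}+\Lambda\|v\|_1,\\
\ip{J_{FS}v}{\Delta_v}+\tfrac12v^\top J_{SS}v&\le\KL{\nu_0}{\nu_v}+\Lambda\|v\|_1 .
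\end{align*}
The two divergences sum to $\ip{\hat J_{FS}v}{\Delta_v}$, which proves \eqref{eq:mono}.

\emph{Step 5: errors require convexity.} Let $\Gamma$ be the expectation in the statement. Its integrand is bounded by $2n^2B\le R^2/10$, so replacing $(p,q)$ by $(\bar p,\bar q)$ changes it by at most $R^{-3}$. By \eqref{eq:ff}, the $FF$ block contributes at most $R^{-3}$ in absolute value. With $v$ distributed as $y_S$ under $q$, inequality \eqref{eq:mono} gives
\begin{align}
\Gamma+2R^{-3}&\ge\E_v\left[2\ip{(\hat J-J)_{FS}v}{\Delta_v}+v^\top(\hat J-J)_{SS}v\right]\notag\\
&\ge\E_v\left[\ip{\hat J_{FS}v}{\Delta_v}+v^\top\hat J_{SS}v-18\|v\|_1\log R\right]\notag\\
&=\sum_{i\in S}\E_{y\sim\bar q}\left[y_i\big(\hat a_i(y)-\E_{\bar p}\hat a_i-18\log R\big)\right].\label{eq:last}
\end{align}
Fix $i\in S$. We have $\E_p\sigma(a_i)=p(y_i=1)\le R^{-25}$, so $\E_{\bar p}\sigma(\hat a_i)\le4R^{-25}$. By Markov's inequality, $\bar p(\hat a_i>-22\log R)\le8R^{-3}$. As $\hat a_i\le R/100$, we conclude that $\E_{\bar p}\hat a_i\le-21\log R$.

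Next let $f(y)=y_i(\hat a_i(y)+2\log R)$, so that $|f|\le R/2$. The elementary bound $\sigma(a)(a+\lambda)\ge-e^{-\lambda}$ gives $\E_{\hat A_iq}f\ge-R^{-2}$. By \eqref{eq:qbar} and Lemma~\ref{lem:local}, $\tv{\bar q-\hat A_iq}\le3R^{-5}$, and so $\E_{\bar q}f\ge-2R^{-2}$.

The $i$th term of \eqref{eq:last} is therefore at least $q(y_i=1)\log R-2R^{-2}$. Summing over $S$ gives $\Gamma\ge q(y_S\ne0)-1/R$. Together with \eqref{eq:tv}, this proves the proposition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
Each $\ell_t$ is convex, with gradient of norm at most $2n^2$. Projected gradient descent \citep{zinkevich} therefore guarantees, for every realization,
\[
\sum_t\big(\ell_t(\theta_t)-\ell_t(\theta^*)\big)\le\frac{B^2}{2\eta}+\frac{\eta m(2n^2)^2}{2}=2Bn^2\sqrt m\le R^2\sqrt m .
\]
Condition on $\theta_t$ and on the input $x$ of round $t$, and use the notation of Proposition~\ref{prop:key}. The expected regret of the round is $X+\alpha\Gamma$, where $X$ is the sum over $i$ of the expected KL divergence from the true conditional of $y_i$ to the learned one. By Pinsker's inequality, $X\ge2\sum_i(\E_p|\sigma(\hat a_i)-\sigma(a_i)|)^2$.

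If the hypothesis of Proposition~\ref{prop:key} holds, then $X+\alpha\Gamma\ge\alpha(\tv{p-q}-2/R)$. If it fails, then $X\ge2R^{-300}=2\alpha R^2$ while $|\Gamma|\le R^2/10$, so the same bound holds. Averaging over rounds, the expected error of $\hat\theta$ is at most
\[
\frac2R+\frac{R^2}{\alpha\sqrt m}\le\frac3R\le\delta .
\]
Each round uses one gradient and fewer than $1/\epsilon$ Gibbs steps in expectation.
\end{proof}

\section{Proofs of the Lower Bounds}
\label{app:hard}

\begin{proof}[Proof of Lemma~\ref{lem:puzzle}]
Let $f$ be one-way on $\{0,1\}^\kappa$. Draw $\rho$ uniformly, and put $t=f(\rho)$ and $l=\lceil\log_2|f^{-1}(t)|\rceil+1$. Draw a uniform matrix $H\in\mathbb F_2^{l\times\kappa}$, and let $\varphi=(t,l,H,H\rho)$, padded to a fixed length. For each $\rho$, with probability at least $\frac12$ no other preimage of $t$ has the same image under $H$. We condition on this event.

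No polynomial-size circuit recovers $\rho$ from $\varphi$ with non-negligible probability. Indeed, such a circuit, which we may take to be deterministic, would do so without the conditioning too. Given $t$, guess $l$ and run the circuit with a uniform $H$ and a uniform string in place of $H\rho$. For fixed $t$ and $H$, distinct recovered preimages correspond to distinct strings, and $2^l\le4|f^{-1}(t)|$. So we invert $f$ while losing only a factor $4(\kappa+1)$.

Draw $s\in\mathbb F_2^\kappa$ uniformly. The theorem of \citet{gl} turns a predictor of $\ip{s}{\rho}$ with non-negligible advantage into an algorithm that recovers $\rho$ with non-negligible probability. Hence $\ip s\rho$ is unpredictable from $(\varphi,s)$.

Let $r$ consist of the bit $\ip s\rho$, the string $\rho$, and the gate values of a circuit that checks them against $(\varphi,s)$. Let $V$ state that every gate is correct and that the circuit accepts. One-way functions give a pseudorandom function $\mathsf F_K$ with $|r|$ output bits \citep{hill,ggm}. For a uniform $\xi\in\{0,1\}^\kappa$, the instance is
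\[
x=(\varphi,\;s,\;\xi,\;\mathsf F_K(\xi)\oplus r).
\]
The circuit $C$ removes the mask. This proves (a) and the claim about depth.

For (b), replace $\mathsf F_K$ by a random function. This changes the advantage negligibly, because the triples $(\varphi,s,r)$ are independent of $K$ and can be fixed as advice to a distinguisher. Unless its $\xi$ repeats an earlier one, which is negligibly likely, the test instance now has an independent uniform mask. The training examples are independent of the test triple, so we can fix them by averaging. What remains is a predictor of $\ip s\rho$ from $(\varphi,s)$.
\end{proof}

The next lemma converts low energy barriers into fast mixing.

\begin{lemma}
\label{lem:descent}
Let $E$ be integer-valued on $\{0,1\}^N$, let $\pi\propto e^{-\beta E}$, and fix a state $y^*$. Suppose that every $y\ne y^*$ has a \emph{move}: a path of single flips, flipping no spin twice, that ends at a state $\Phi(y)$ with $E(\Phi(y))\le E(y)-1$ and never exceeds energy $E(y)+D$. Suppose also that each move has one of $M$ names, and that $y$ is determined by the name together with any one state on the path. If $e^\beta\ge4(M+1)^2$, then
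\[
\pi\big(E\ge E(y^*)+s\big)\le e^{-\beta s/2}\qquad(s=1,2,\dots),
\]
and the inverse spectral gap of the Gibbs sampler is at most $8MN^2e^{\beta D}$.
\end{lemma}
\begin{proof}
Iterating $\Phi$ leads to $y^*$, so $y^*$ is the unique minimizer. A state of energy $E(y^*)+j$ reaches $y^*$ within $j$ moves and is determined by their names. There are thus at most $(M+1)^j$ such states, and their total mass is at most $2^{-j}e^{-\beta j/2}$. Summing over $j\ge s$ gives the first claim.

For the second, let $f(y^*)=0$, put $\Phi(y^*)=y^*$, and use the norm of $L^2(\pi)$. The Dirichlet form satisfies
\[
\mathcal E(f)\ge\frac1{2N}\sum_{\{z,z'\}}\min(\pi(z),\pi(z'))\,(f(z)-f(z'))^2,
\]
where the sum is over edges of the cube. Each move has length at most $N$. Each edge $\{z,z'\}$ lies on at most $M$ moves, and each of these starts at a state of mass at most $e^{\beta D}\min(\pi(z),\pi(z'))$. By Cauchy--Schwarz, $\|f-f\circ\Phi\|^2\le2MN^2e^{\beta D}\mathcal E(f)$. Also $\|f\circ\Phi\|^2\le Me^{-\beta}\|f\|^2\le\frac14\|f\|^2$. Hence
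\[
\mathrm{Var}_\pi f\le\|f\|^2\le4\|f-f\circ\Phi\|^2\le8MN^2e^{\beta D}\mathcal E(f).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gadget}]
We verify Lemma~\ref{lem:descent} with $D=7$ and $M=3N^2$.

To \emph{retract} a probe through cell $t$, go from its last non-blank cell down to cell $t$, setting $o,e,c$ to zero in that order in each cell. Later cells are then blank and earlier penalties are unchanged, so only the penalty of the current cell can vary. Its order terms never increase. Its gate terms rise by at most $1$, since $Q(0,a,a')\le1$. The term $c_1$ and the inhibition terms never increase, and $-3o_L$ rises by at most $3$. So the barrier is at most $4+3=7$.

To \emph{extend} an idle probe, evaluate its cells in order, setting $c,e,o$ in each. No order term is ever violated. If no inhibition term becomes active before the last flip, the barrier is at most $1+4$.

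Call a spin of wire $i$ \emph{wrong} if it differs from $r_i$. An accepting probe reads no wrong spin, because $r$ is the only solution of $V(x,\cdot)$. Given $y\ne y^*$, apply the first rule that fits, breaking ties in a fixed order.
\begin{enumerate}
\item \emph{Some probe is neither idle nor accepting.} If it is clean, retract it entirely, which gains at least $1$. Otherwise, retract it through the last cell with a positive penalty. This removes a penalty of at least $4$ and loses a reward of at most $3$.
\item \emph{Some wire $i$ has a wrong spin.} Take a maximal run of wrong spins on it. All probes that read the run are idle. Flip the run from left to right, with barrier at most $1$. This gains at least $1$ unless the run is the whole wire. In that case it gains $0$, but all public probes and private probe $i$ are idle. We then continue by extending private probe $i$, which meets no inhibition and gains $2$.
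\item \emph{Some public probe is idle.} Extend it. It accepts, gaining $2$, and it activates at most one inhibition term, on the last flip.
\item \emph{Some private probe is accepting.} Retract it entirely. This loses $2$, and it removes $g\ge4$ inhibition terms because all public probes accept.
\end{enumerate}
If no rule fits, then $y=y^*$.

Name a retraction by its first and last cells and the original contents of its lowest cell $t$. The erased cells above $t$ had no penalty. Their clocks were therefore $1$, and their other spins are determined recursively by cell $t$ and the unchanged spins. Name a move of type 2 by the endpoints of the run, and a move of type 3 by its probe. In every case the name and any state on the path determine $y$. There are at most $8(N/3)^2+N^2+N\le3N^2$ names. Lemma~\ref{lem:descent} now gives the first two claims.

For the last claim, group private probe $i$ with its $g$ public probes and their inhibition terms. Each group has energy $-2g$ at $y^*$, and the wires have energy $0$. In any state, public probe $(i,j)$ and its inhibition term contribute at least $-2+c_j$, where $c_j$ is the $j$th clock of the private probe. So the excess energy of the group is at least
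\[
(\text{energy of private probe }i)+c_1+\dots+c_g .
\]
If its secret cells are blank, this is nonnegative, as its output is $0$. If not, then either an order term is violated or $c_1=\dots=c_g=1$, and in both cases the excess is at least $g-3$. A non-blank secret cell thus implies $E\ge E(y^*)+g-3$, and Lemma~\ref{lem:descent} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
\emph{Parameters.} Let $W'=\min(W,\log^2n)$ and $\kappa=\lfloor n^{\gamma'}\rfloor$, for a small constant $\gamma'>0$. There is a constant $c$ such that the construction of Section~\ref{sec:gadget} has $N\le\kappa^c$ spins for every $g\le\kappa$. Put
\[
\beta=\lceil\log(64\kappa^{4c})\rceil,\qquad g=\lfloor W'/(5\beta)\rfloor .
\]
Since $W'\ge50\log n$, choosing $\gamma'$ small makes $g$ exceed any given constant and ensures $\beta(g-3)/2\ge W'/11$. The model for key $K$ consists of $\lfloor n/N\rfloor$ independent copies of the construction, all with the same input $x\sim\mathcal D_K$. The remaining spins are isolated and have field $-\beta$.

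\emph{Structure.} A clock has at most five neighbors, and a spin $e_t$ at most four. A wire spin has two neighbors on its wire, and a spin $o_t$ has at most two in its own gate. Each of them gains two more each time it is read, and $o_L$, which is never read, gains at most one from inhibition. So the degree is at most $6$.

Each spin occurs in at most four monomials from the order terms and in $O(1)$ others. The width is therefore at most $\beta(4g+O(1))\le5g\beta\le W$. Input bits and key bits enter only by multiplying single spins. Hence $h(x)=Ux+b$, and only $b$ depends on $K$.

\emph{Mixing.} By Proposition~\ref{prop:gadget}, one copy comes within $e^{-W'}$ of stationarity after $\tau=\kappa^{c'}$ updates, where $c'$ does not depend on $\gamma'$. In $2n\tau$ steps of the full sampler, every spin is chosen at least $\tau$ times with probability $1-o(1)$. Given which copy is chosen at each step, the copies evolve independently. The distance from stationarity is then at most $ne^{-W'}+o(1)=o(1)$. For small $\gamma'$ we have $\tau\le n$ and $2n\tau\le n^{1+\gamma}$. Each copy equals $y^*$ with probability $1-o(1)$, which gives the claim about the most likely output.

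\emph{Simulation without the key.} Given $(x,r)$, start a copy at $y^*$ and run $\tau$ Gibbs steps, skipping all updates of secret cells. This does not need $K$, because the energy is independent of $K$ while those cells are blank. The simulation agrees with the true sampler until the latter turns on a secret spin.

Since $y^*$ has mass at least $\frac12$, the law of the true sampler started there is always at most twice the stationary law. The simulated copy is thus within $2\tau e^{-W'/11}+e^{-W'}\le3ne^{-W'/11}$ of the correct distribution. Rounding the transition probabilities adds a negligible error. A learner as in the theorem uses at most $e^{W'/25}$ examples for large $n$. Its whole training set can therefore be simulated from solved instances, with error at most
\[
3n^2\exp(W'/25-W'/11)=o(1).
\]

\emph{Reduction.} Run the learner on the simulated examples and a fresh instance, and output its prediction at a uniformly random spin among the copies of wire $1$. These spins form a $1-o(1)$ fraction of the output, and each equals $r_1$ with probability $1-o(1)$. The accuracy of the learner, averaged over $K$, therefore exceeds the probability that we predict $r_1$ by at most $o(1)$. Our predictor has size $\poly(n)=\poly(\kappa)$, so by Lemma~\ref{lem:puzzle} that probability is at most $\frac12+o(1)$. Some key is at least as hard as the average.
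\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
\emph{Construction.} Add to $V$ an always-true constraint on $r_1$, and let $k_0$ be the number of constraints. For each constraint and each satisfying assignment of its bits, introduce a \emph{label} spin $z$. Two labels equal to $1$ are in \emph{conflict} if they disagree on a bit. A label equal to $1$ is also in conflict if it disagrees with $x$. A conflict-free setting has $\sum z\le k_0$, with equality only for the setting $z^*$ given by $r$.

Each coordinate of $z^*$ is computed from $(K,x)$ by its own formula of depth $O(\log\kappa)$, made of ANDs of two literals. Let the label be the root gate of this formula, and introduce a spin $o$ for every other gate. Let $E_0$ be the sum of the penalties $Q$ of all gates, where a gate at distance $j$ from its root has weight $4^j$. Then $0\le E_0\le\Omega$ for some integer $\Omega=\poly(\kappa)$. Add one \emph{switch} spin $s$, let $N_0$ be the number of spins so far, and put $\Omega_1=2\Omega N_0$. Define
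\[
E_1=E_0+s\Big[2\Omega\sum o+\Omega_1\Big(2k_0-1-2\sum z\Big)\Big]+4\Omega_1\cdot\#\{\text{conflicts}\}.
\]
Finally, add $\kappa N_0$ \emph{followers}. The energy $E$ is $(\kappa N_0+1)E_1$ plus the number of followers that differ from the label for ``$r_1=1$''.

Comparing weights shows that in every state, each spin has a preferred value that is better by at least $1$:
\begin{itemize}
\item the switch prefers $1$ exactly when $\sum z\ge k_0$;
\item a spin $o$ prefers $0$ if $s=1$, and otherwise the AND of its literals, since its own weight is four times that of its parent;
\item a label prefers $0$ if being $1$ would put it in conflict; otherwise it prefers $1$ if $s=1$, and the AND of its literals if $s=0$;
\item a follower prefers the value of its label.
\end{itemize}

\emph{Greedy updates converge.} Suppose that every update chooses the preferred value. A \emph{round} is a period in which every spin is updated. Conflicts are never created, and none remains after one round. From then on, the condition $(s,z)=(1,z^*)$, which we call \emph{locked}, persists once it is reached. After a second round, $s$ stays $0$ unless the state is locked.

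Now wait until, in every formula, the non-root gates on each path from a leaf to the root have been updated in order. By induction on height, either the state is locked or all spins $o$ hold their correct values. In the latter case, one round removes the wrong labels, a second adds the right ones, and a third locks the state. One further round erases the spins $o$ and sets the followers.

So every start leads to the same state $y^*$, in which $z=z^*$, $s=1$, all $o=0$ and all followers equal $r_1$. It is the only local minimum of $E$, and it can be computed from $(x,r)$.

\emph{Conclusion.} Take $\kappa=\lfloor n^{\gamma'}\rfloor$ and $\beta=\log^2n$, and fill the $n$ outputs with independent copies as before. For small $\gamma'$, the width is $\beta\,\poly(\kappa)\le n^\gamma$. The key again affects only the biases. Lemma~\ref{lem:descent}, with single flips as moves, shows that all spins take their optimal values except with probability $ne^{-\beta/2}=n^{-\omega(1)}$.

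A round takes $O(n\log n)$ steps with probability $1-o(1)$. There are at most $n$ leaf-to-root paths, each of length $O(\log n)$. By a Chernoff bound, all of them are updated in order within $O(n\log n)$ steps with probability $1-o(1)$. A Gibbs update differs from the greedy one with probability at most $e^{-\beta}$. The sampler therefore mixes in $O(n\log n)$ steps.

Polynomially many examples can be simulated from solved instances with negligible error, by outputting $y^*$ in every copy. The followers form a $1-o(1)$ fraction of the output and equal $r_1$. The reduction in the proof of Theorem~\ref{thm:hard} now applies with the followers in place of wire $1$.
\end{proof}

\end{document}
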